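# The Best Possible Finite-Sample MISE Bound for Kernel Estimators of Densities of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For densities of total variation at most $V$, Hjort and Ushakov bounded the mean integrated squared error of the sinc estimator by $(2/\pi)V/\sqrt n$, and obtained a weaker bound for nonnegative kernels. We characterise the smallest constant $\gamma$ for which a kernel estimator with non-random bandwidth satisfies the bound $\gamma V/\sqrt n$ for all $n$, and show that $0.3577<\gamma<0.3657$. Up to scale, exactly one square integrable kernel attains it. This kernel is a unimodal probability density with tails of Cauchy type. The best constant for the sinc kernel is $0.5226\ldots$, so that in the worst case it asymptotically needs more than twice as many observations. No linear estimator improves on $\gamma$, even for unimodal densities. The same bound holds on a larger Nikolskii class, and there no estimator of any kind improves on $\gamma$.

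**Key words:** *bounded variation, characteristic functions, lower bounds, minimax kernel, Pinsker constant, sinc kernel*

## 1. Introduction

This article asks how far the bounds of Hjort and Ushakov (1999) can be improved when the density is only known to have total variation at most $V$. Their Theorem 5 bounds the mean integrated squared error (MISE) by a multiple of $n^{-1/2}\log^2n$ for conventional kernels, that is, for kernels which are probability densities. Their Theorem 6 gives $(2/\pi)V/\sqrt n$ for the sinc kernel, and they count the difference in favour of the sinc method. Further bounds for that method are in Glad, Hjort and Ushakov (2007).

The order $n^{-1/2}$ is known to be the right one for linear estimators on classes of this kind (Donoho, Johnstone, Kerkyacharian and Picard, 1996), so the question concerns the constant and the kernel. Exact constants are known in two neighbouring situations. One is that of a fixed density with jumps; see van Eeden (1985), Cline (1990) and Cline and Hart (1991). The other is that of Sobolev classes; see Pinsker (1980), Efroimovich and Pinsker (1982) and Dalelane (2005). To our knowledge, neither the linear minimax constant nor the minimax kernel has been identified for the class of bounded variation.

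Section 2 contains notation and two lemmas. Section 3 finds the best constant for each given kernel, and in particular for the sinc. The main result is in Section 4: among all square integrable kernels there is a unique best one, up to scale, and it is conventional. It has no finite first moment, so Theorem 5 of Hjort and Ushakov says nothing about it. The kernel and its constant $\gamma$ are determined by a convex variational problem. We have no closed form for them, but give an explicit kernel whose constant is within 2.3 per cent of $\gamma$.

Section 5 extends the lower bound to all linear estimators and, on a Nikolskii class, to all estimators. Some consequences are discussed in Section 6.

## 2. Auxiliary results on characteristic functions

Let $X_1,\ldots,X_n$ be independent, with square integrable density $p$ and characteristic function $f$. By a *kernel* we mean any real, non-zero $K\in L^2$, and we write $\varphi$ for its Fourier transform. Put
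$$K_h(x)=h^{-1}K(x/h),\qquad R(g)=\int g^2\,dx,\qquad \mu_1(g)=\int|x|g(x)\,dx .$$
The estimator $p_{n,h}(x)=n^{-1}\sum_jK_h(x-X_j)$, with non-random $h$, has
$$\operatorname{MISE}(p_{n,h})=\frac1{2\pi}\int|f(t)|^2|1-\varphi(ht)|^2\,dt+\frac1{2\pi n}\int|\varphi(ht)|^2\{1-|f(t)|^2\}\,dt. \tag{2.1}$$

We use three classes of densities:

- $\mathcal U_V$, the unimodal densities bounded by $V/2$;
- $\mathcal P_V$, the densities of total variation at most $V$;
- $\mathcal N_V$, the Nikolskii class of square integrable densities with $\int\{p(x+z)-p(x)\}^2dx\le\frac12V^2|z|$ for all $z$.

For a kernel $K$ define
$$b_w(K)=\frac1{2\pi}\int|1-\varphi(t)|^2\,\frac{1-\cos wt}{t^2}\,dt,\qquad B(K)=\sup_{w>0}b_w(K),\qquad C(K)=\sqrt{2B(K)R(K)} .$$
Then $B(K_h)=hB(K)$ and $R(K_h)=R(K)/h$, so $C(K)\in(0,\infty]$ does not depend on scale. The formula $\int(1-\cos xt)t^{-2}dt=\pi|x|$ gives
$$\frac1{2\pi}\int\frac{(1-\cos xt)(1-\cos wt)}{t^2}\,dt=\tfrac12\min(|x|,|w|). \tag{2.2}$$

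For a probability measure $\nu$ on $[0,\infty)$ write
$$\chi_\nu(t)=\int(1-\cos wt)\,d\nu(w),\qquad \varphi_\nu(t)=\frac{\chi_\nu(t)}{t^2+\chi_\nu(t)},\qquad I(\nu)=\frac1{2\pi}\int\varphi_\nu(t)\,dt .$$
Note that $0\le\varphi_\nu(t)\le\min(1,2/t^2)$.

**Lemma 1.** *If $p\in\mathcal P_V$, then $|f(t)|^2\le V^2\chi_\nu(t)/(2t^2)$ for some probability measure $\nu$. Moreover, $\mathcal U_V\subset\mathcal P_V\subset\mathcal N_V$.*

**Proof.** Since $p$ vanishes at $\pm\infty$, we have $dp=\frac12v(P_+-P_-)$, where $v\le V$ and $P_\pm$ are probability measures. Let $Y$ and $Z$ have these laws. Then $-itf(t)=\frac12v\,\mathrm E(e^{itY}-e^{itZ})$, and Jensen's inequality gives the bound, with $\nu$ the law of $|Y-Z|$. The first inclusion is clear. The second follows from the bound, Parseval's identity and (2.2). ∎

**Lemma 2.** *For every kernel $K$ and probability measure $\nu$,*
$$\int b_w(K)\,d\nu(w)+R(K)=I(\nu)+\frac1{2\pi}\int\Bigl(1+\frac{\chi_\nu}{t^2}\Bigr)|\varphi-\varphi_\nu|^2\,dt .$$

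**Proof.** Put $\theta=\chi_\nu/t^2$ and integrate the identity
$$\theta|1-\varphi|^2+|\varphi|^2=\frac\theta{1+\theta}+(1+\theta)\Bigl|\varphi-\frac\theta{1+\theta}\Bigr|^2 . \qquad ∎$$

This completion of the square goes back to Watson and Leadbetter (1963). Averaging over $w$ corresponds to taking the quadratic hull, as in Donoho, Liu and MacGibbon (1990).

## 3. The best constant for a given kernel

**Theorem 1.** *Let $K$ be a kernel. If $B(K)<\infty$ and $h_n=V^{-1}\{2R(K)/(nB(K))\}^{1/2}$, then*
$$\operatorname{MISE}(p_{n,h_n})\le C(K)V/\sqrt n\qquad\text{for all $n$ and all }p\in\mathcal P_V .$$
*Whether or not $B(K)$ is finite, for $\mathcal C=\mathcal U_V$ and for $\mathcal C=\mathcal P_V$,*
$$\lim_{n\to\infty}\sqrt n\,\inf_{h>0}\,\sup_{p\in\mathcal C}\operatorname{MISE}(p_{n,h})=C(K)V .$$

**Proof.** By (2.1) and Lemma 1, the MISE is at most $\frac12V^2hB(K)+R(K)/(nh)$. This gives the upper bound.

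For $0<s\le2/V<\ell$ consider
$$p=(V/2-1/\ell)\,1_{[0,s]}+(c/\ell)\,1_{[0,\ell]}\in\mathcal U_V, \tag{3.1}$$
where $c\in(0,1]$ makes the integral one. As $\ell\to\infty$, for $t\ne0$,
$$|f(t)|^2\to q_s(t)=\frac{V^2(1-\cos st)}{2t^2}\le\frac{V^2s^2}4 .$$
Fatou's lemma in (2.1) therefore yields
$$\sup_{p\in\mathcal U_V}\operatorname{MISE}(p_{n,h})\ge\tfrac12V^2h\,b_{s/h}(K)+\Bigl(1-\frac{V^2s^2}4\Bigr)\frac{R(K)}{nh}. \tag{3.2}$$

Fix $w>0$ and $0<\delta<2/(Vw)$. For $h<\delta$ take $s=wh$. The right side of (3.2) is then at least
$$V\{2b_w(K)R(K)(1-V^2w^2\delta^2/4)/n\}^{1/2}.$$
For $h\ge\delta$ take $s=2/V$. The first term of (3.2) is then $R(u-K_h\star u)$, with $u$ the uniform density on $[0,2/V]$. This is positive and continuous in $h$, and tends to $R(u)$ as $h\to\infty$. It is thus bounded below on $h\ge\delta$ by a positive number not depending on $n$. Now let $n\to\infty$, then $\delta\to0$, and take the supremum over $w$. ∎

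For a conventional kernel, $|1-\varphi(t)|\le\min\{2,\mu_1(K)|t|\}$ gives $B(K)\le8\mu_1(K)/\pi$. So, as expected, no logarithm is needed in Theorem 5 of Hjort and Ushakov.

Let $w_0=1.9264\ldots$ be the first positive root of $\operatorname{Si}(w)=\pi/2$, where $\operatorname{Si}(w)=\int_0^w u^{-1}\sin u\,du$.

**Corollary.** *The sinc kernel $K(x)=\sin x/(\pi x)$ has*
$$C(K)=(2/\pi)\sin(w_0/2)=0.5226\ldots .$$
*This constant remains best when the bandwidth may depend on $p$: as $n\to\infty$,*
$$\sqrt n\,\sup_{p\in\mathcal U_V}\inf_{h>0}\operatorname{MISE}(p_{n,h})\to C(K)V .$$

**Proof.** Here $R(K)=1/\pi$ and
$$\pi b_w(K)=\int_1^\infty\frac{1-\cos wt}{t^2}\,dt=1-\cos w+w\{\pi/2-\operatorname{Si}(w)\}.$$
The derivative in $w$ is $\pi/2-\operatorname{Si}(w)$, whose signs on $(0,2\pi)$ are $+,-,+$. At $w_0$ the value is $1-\cos w_0=1.348\ldots$. For $w\ge2\pi$ the second mean value theorem bounds it by $1+2/w<1.32$. Hence $\pi B(K)=1-\cos w_0$, which gives $C(K)$.

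For every $h$, (2.1) is at least $(2\pi)^{-1}\int\min\{|f|^2,(1-|f|^2)/n\}\,dt$. Use (3.1) with $s=w_0h_n$ and let $\ell\to\infty$. This gives
$$\sup_{p\in\mathcal U_V}\inf_h\operatorname{MISE}(p_{n,h})\ge\frac{1-o(1)}{2\pi}\int\min\{q_s(t),1/n\}\,dt .$$
We have $q_s(1/h_n)=1/n$. Also, $|\sin u/u|$ decreases on $(0,\pi)$, and beyond $\pi$ stays below its value at $w_0/2$. So $q_s(t)\ge1/n$ exactly when $|t|\le1/h_n$. The last integral, divided by $2\pi$, therefore equals $R(K)/(nh_n)+\frac12V^2h_nB(K)=C(K)V/\sqrt n$. ∎

## 4. The minimax kernel

Put $d_j=\binom{2j}j4^{-j}$ and $c_j=d_j/(2j-1)$, so that
$$(1-s)^{-1/2}-1=\sum_{j\ge1}d_js^j,\qquad 1-\sqrt{1-s}=\sum_{j\ge1}c_js^j,\qquad\sum_{j\ge1}c_j=1 .$$
Let $k$ be an even, square integrable density with characteristic function $\kappa$, and let $k_j$ be its $j$-fold convolution. Then
$$K[k]=\sum_{j\ge1}c_jk_j$$
is a conventional kernel, with characteristic function $1-\sqrt{1-\kappa}$. It solves $2K-K\star K=k$. Carlen, Jauslin, Lieb and Loss (2021) studied this series in another context, and showed that it never has a finite first moment. By (2.2),
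$$b_w(K[k])=\tfrac12\int\min(|x|,w)\,k(x)\,dx,\qquad B(K[k])=\tfrac12\mu_1(k). \tag{4.1}$$

**Theorem 2.** *There are a finite $a\ge1$ and an even Lipschitz density $k$, strictly decreasing on $[0,a]$ and zero outside $[-a,a]$, such that $K^*=K[k]$ has the following properties.*

*(i) $B(K^*)=R(K^*)$, and every kernel $K$ satisfies*
$$B(K)+R(K)\ge2R(K^*)+R(K-K^*). \tag{4.2}$$
*Hence $\gamma=\inf_KC(K)$ equals $\sqrt2\,R(K^*)$, and the infimum is attained exactly at the rescalings of $K^*$.*

*(ii) $K^*$ is a continuous, symmetric, unimodal probability density. If $\sigma^2$ is the variance of $k$, then*
$$K^*(x)\sim\frac{\sigma}{\sqrt2\,\pi x^2}\qquad\text{as }|x|\to\infty .$$

*(iii) With $\phi$ the standard normal density,*
$$0.3577<\frac4{5\sqrt5}\le\gamma\le C(K[\phi])<0.3657 .$$

We first minimise $B+R$ over the kernels $K[k]$ with unimodal $k$. We then show that the characteristic function of the minimiser is $\varphi_\nu$ for a probability measure $\nu$ on $[a,\infty)$, so that Lemma 2 gives optimality among all kernels. The main difficulty is to prove that $\nu$ is nonnegative.

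Let $\mathcal K$ be the convex set of even densities that are non-increasing on $(0,\infty)$ and have finite $\mu_1$ and $R$. On $\mathcal K$ put
$$J(k)=B(K[k])+R(K[k])=\tfrac12\mu_1(k)+\frac1{2\pi}\int\Phi(\kappa(t))\,dt,\qquad\Phi(s)=(1-\sqrt{1-s})^2 .$$
On $[-1,1]$ the function $\Phi$ is convex, with $s^2/6\le\Phi(s)\le s^2$ and $\Phi'(s)=(1-s)^{-1/2}-1$.

For $k\in\mathcal K$ we have $1-|\kappa(t)|\ge\text{const}\cdot\min(t^2,1)$. So $\Psi=\Phi'(\kappa)-\kappa/2$ satisfies
$$0\le\Psi(t)\le\sum_{j\ge2}d_j|\kappa(t)|^j\le\text{const}\cdot\frac{\kappa(t)^2}{\min(|t|,1)}. \tag{4.3}$$
Define
$$U(x)=\frac1{2\pi}\int(1-\cos xt)\Psi(t)\,dt=\sum_{j\ge2}d_j\{k_j(0)-k_j(x)\}.$$
By (4.3), $U$ is continuous and even, and $U(x)=O(\log x)$ as $x\to\infty$. It is non-decreasing on $(0,\infty)$, since convolutions of symmetric unimodal densities are symmetric unimodal (Wintner, 1938).

**Lemma 3.** *$J$ has a minimiser $k$ in $\mathcal K$. It is Lipschitz, its support is an interval $[-a,a]$ with $1\le a<\infty$, and $B(K[k])=R(K[k])$. Let $S$ be the support in $(0,\infty)$ of the measure $m=-dk$. For some constant $\lambda$, the function*
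$$H(x)=|x|+k(x)-2U(x)-\lambda$$
*vanishes on $S$, and $\int_0^yH\,dx\ge0$ for all $y>0$.*

**Proof.** Along a minimising sequence $\mu_1$ and $R$ are bounded. By Helly's theorem a subsequence converges almost everywhere, and the two bounds give convergence in $L^1$. By Fatou's lemma the limit $k$ is a minimiser.

For $g\in\mathcal K$, differentiate $J((1-\epsilon)k+\epsilon g)$ at $\epsilon=0+$. Convexity of $\Phi$ permits differentiation under the integral, and we obtain
$$0\le\tfrac12\int|x|(g-k)\,dx+\frac1{2\pi}\int(\tfrac12\kappa+\Psi)(\hat g-\kappa)\,dt=\tfrac12\int H(g-k)\,dx,$$
where $\hat g$ is the characteristic function of $g$. Choose $\lambda$ so that $\int Hk\,dx=0$. Taking $g$ uniform on $[-y,y]$ shows that $F(y)=\int_0^yH\,dx\ge0$. Since $\int F\,dm=\int_0^\infty Hk\,dx=0$, we have $F=0$ on $S$.

At $y\in S$ the function $F$ is minimal, so $H(y-)\le0\le H(y+)$. But $H$ can only jump downwards on $(0,\infty)$. Hence $k$ is continuous at $y$, and
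$$k(y)=\lambda-y+2U(y),\qquad y\in S .$$
Since $k\ge0$ and $U(y)=O(\log y)$, the set $S$ is bounded. Let $a=\max S$. For $x<y$ in $S$, monotonicity of $U$ gives $0\le k(x)-k(y)\le y-x$. As $k$ is continuous on $(0,\infty)$ and locally constant off $S$, it is Lipschitz.

The function $h\mapsto hB(K[k])+R(K[k])/h$ is the value of $J$ at a rescaling of $k$, and so is minimal at $h=1$. Thus $B(K[k])=R(K[k])$, and $J(k)=\mu_1(k)$. With $r=\sqrt{1-\kappa}$,
$$J(k)=\frac1{2\pi}\int\Bigl\{\frac{r^2}{t^2}+(1-r)^2\Bigr\}dt\ge\frac1{2\pi}\int\frac{dt}{1+t^2}=\frac12 .$$
Unimodality gives $\mu_1(k)\le a/2$, whence $a\ge1$. ∎

From now on $k$ is this minimiser. Since $t\kappa(t)$ is bounded and square integrable, (4.3) shows that $t\Psi$ is integrable and that $t^2\Psi$ is bounded and integrable. Therefore
$$U\in C^2,\qquad U'(0)=0,\qquad \lim_{x\to\infty}U'(x)=0,\qquad U''\in L^2. \tag{4.4}$$
Put
$$A(x)=U(x)+\tfrac12\{k(0)-k(x)\}=\sum_{j\ge1}d_j\{k_j(0)-k_j(x)\}=\frac1{2\pi}\int(1-\cos xt)\,\Phi'(\kappa(t))\,dt. \tag{4.5}$$
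This function is even and Lipschitz, and $\alpha=A'$ is nonnegative on $(0,\infty)$.

**Lemma 4.** *For all $x$,*
$$\int\{A(x+z)-A(x)\}(2x+z)k(z)\,dz=xk(x). \tag{4.6}$$
*Furthermore, $S=(0,a]$, $A(x)=|x|/2$ on $[-a,a]$, and $U'<1/2$ on $(0,\infty)$.*

**Proof.** Exchangeability of the summands in a convolution gives
$$\int k_j(x+z)\,zk(z)\,dz=-\frac{xk_{j+1}(x)}{j+1}.$$
Also $d_{j+1}=d_j(2j+1)/(2j+2)$. So the $j$th term of (4.5) contributes $2x\{d_jk_j(x)-d_{j+1}k_{j+1}(x)\}$ to the left side of (4.6). The sum telescopes to $xk(x)$.

Now write $k=\int1_{(-s,s)}\,dm(s)$, and note that $\int2s\,dm(s)=1$. For $x>0$, (4.6) becomes
$$U(x)+\tfrac12k(0)=\int\!\!\int_{-s}^sA(x+z)\Bigl(1+\frac z{2x}\Bigr)dz\,dm(s).$$
Differentiate in $x$, and use
$$\int_{-s}^sA(x+z)z\,dz=\tfrac12\int_{-s}^s\alpha(x+z)(s^2-z^2)\,dz .$$
With $y=x+z$, and because $\alpha$ is odd, this gives
$$4x^2U'(x)=\int\!\!\int_{|x-s|}^{x+s}\alpha(y)(3x^2+y^2-s^2)\,dy\,dm(s). \tag{4.7}$$

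We claim that
$$\int_{|x-s|}^{x+s}(3x^2+y^2-s^2)_+\,dy<8sx^2\qquad\text{for all }s,x>0 .$$
For $s\le x$ the integral equals $8sx^2-4s^3/3$. For $s>x$ the integrand is convex on an interval of length $2x$, with end values $(4x^2-2sx)_+$ and $4x^2+2sx$. The integral is then at most $x\max(8x^2,4x^2+2sx)<8sx^2$.

Let $\alpha^*\in(0,\infty)$ be the essential supremum of $\alpha$ on $(0,\infty)$. By (4.7) and the claim, $U'(x)<\alpha^*$ for every $x>0$. By (4.4) the supremum of $U'$ on $[0,\infty)$ is attained, so it is also less than $\alpha^*$. Off $S$ we have $\alpha=U'$. Almost everywhere on $S$ we have $\alpha=1/2$, since $H=0$ there and $H'=1-2\alpha$. It follows that $\alpha^*=1/2$, and that $U'<1/2$.

Thus $H$ is strictly increasing on each component of $(0,\infty)\setminus S$. As $H$ vanishes on $S$, no component lies between two points of $S$. Nor is there a component $(0,s_0)$, since $H$ would be negative on it, contrary to $\int_0^{s_0}H\,dx\ge0$. Hence $S=(0,a]$, and $\alpha=1/2$ on $(0,a)$. ∎

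Define the even functions
$$\rho(z)=\int_{|z|}^\infty(u-|z|)k(u)\,du,\qquad N(z)=3\rho(z)-z\rho'(z)=\int_{|z|}^\infty(3u-2|z|)k(u)\,du .$$
Away from the origin $\rho''=k$, and at the origin $\rho'$ jumps from $\frac12$ to $-\frac12$.

**Lemma 5.** *For all $z$ we have $2N(z)\le a(2a+|z|)k(z)$.*

**Proof.** It is enough to consider $0<z\le a$. If $z\ge a/2$, monotonicity of $k$ gives
$$2N(z)\le(a-z)(3a-z)k(z)\le\tfrac54a^2k(z).$$

Let $z\le a/2$. For $|u|\le a$ write $A(z+u)=\frac12|z+u|-D(u)$. By Lemma 4 and monotonicity of $A$, we have $D(u)=0$ for $u\le a-z$, and $D(u)\le\frac12(z+u-a)$ otherwise. Insert this in (4.6), using $\frac12(|z+u|-z)=\frac12u+(z+u)_-$. We get
$$\begin{aligned}
zk(z)&=\int_0^au^2k(u)\,du+\int_z^a(u-z)(2z-u)k(u)\,du-\int_{a-z}^aD(u)(2z+u)k(u)\,du\\
&=\int_0^zu^2k(u)\,du+zN(z)-\int_{a-z}^aD(u)(2z+u)k(u)\,du .
\end{aligned}$$
In the last integral $k(u)\le k(z)$ and $2z+u\le2a$, so it is at most $\frac12az^2k(z)$. Therefore $2N(z)\le(2+az)k(z)$, which suffices because $a\ge1$. ∎

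**Lemma 6.** *There is a probability measure $\nu^*$ on $[a,\infty)$ with $1-\sqrt{1-\kappa}=\varphi_{\nu^*}$.*

**Proof.** Let $\nu^*$ be the signed measure with the atom $1-2U'(a)>0$ at $a$ and the continuous density $\eta=-2U''$ on $(a,\infty)$. By Lemma 4,
$$A(u)=\tfrac12u-\tfrac12\int(u-y)_+\,d\nu^*(y),\qquad u\ge0. \tag{4.8}$$
We show that $\eta\ge0$.

For $x>a$, the right side of (4.6) is zero and only positive arguments of $A$ occur on the left. Substituting (4.8) gives
$$\int\Bigl\{2x\rho(x-y)+\int(x+z-y)_+\,zk(z)\,dz\Bigr\}d\nu^*(y)=\sigma^2 .$$
The expression in braces vanishes for $y\ge x+a$. Differentiate in $x$, using $\int_{-v}^\infty zk(z)\,dz=\rho(v)-v\rho'(v)$, and divide by $x^2$. The result is
$$\int e_y(x)\,d\nu^*(y)=0\quad(x>a),\qquad e_y(x)=\frac{(x+y)\rho'(x-y)+3\rho(x-y)}{x^2}. \tag{4.9}$$

The function $e_y$ has the jump $-2/y$ at $x=y$. Elsewhere its derivative is
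$$Q(x,y)=\frac{x(x+y)k(x-y)-2N(x-y)}{x^3}.$$
For $x,y\ge a$ we have $x(x+y)\ge a(2a+|x-y|)$, so $Q\ge0$ by Lemma 5. Differentiating (4.9) now gives
$$\frac{2\eta(x)}x=\int Q(x,y)\,d\nu^*(y),\qquad x>a .$$
The atom of $\nu^*$ is positive, so the negative part of $\eta$ satisfies
$$\frac{2\eta_-(x)}x\le\int_a^\infty Q(x,y)\eta_-(y)\,dy. \tag{4.10}$$

Suppose that $\eta_-=0$ on $(a,b)$, which holds trivially for $b=a$. For $y>b$ we have $\int_b^\infty Q(x,y)\,dx=2/y-e_y(b)$. Also $\int_a^\infty y^{-1}\eta_-(y)\,dy<\infty$, since $\eta\in L^2$. Integrating (4.10) over $x>b$ and cancelling therefore gives
$$\int_b^\infty e_y(b)\eta_-(y)\,dy\le0 .$$
But $e_y(b)$ is positive for $b<y<b+a$ and zero for larger $y$. So $\eta_-=0$ on $(a,b+a)$, and by induction $\eta\ge0$ everywhere.

By (4.4), $\nu^*$ has mass one. Formulae (4.8) and (2.2) now give
$$A(x)=\tfrac12\int\min(|x|,w)\,d\nu^*(w)=\frac1{2\pi}\int(1-\cos xt)\frac{\chi_{\nu^*}(t)}{t^2}\,dt .$$
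Compare this with (4.5). By uniqueness in the Lévy–Khintchine representation, $(1-\kappa)^{-1/2}-1=\chi_{\nu^*}/t^2$, which is the assertion. ∎

**Proof of Theorem 2.** The properties of $k$ and the equality $B(K^*)=R(K^*)$ are in Lemmas 3 and 4.

(i) By (4.1), $b_w(K^*)=B(K^*)$ for all $w\ge a$, and hence $\nu^*$-almost everywhere. Lemmas 2 and 6, applied to $K^*$, give
$$I(\nu^*)=B(K^*)+R(K^*)=2R(K^*).$$
Applied to an arbitrary kernel, they give (4.2). If $B(K)<\infty$, rescale $K$ so that $B(K)=R(K)$. The left side of (4.2) is then $\sqrt2\,C(K)$, and the rest of (i) follows. We record that
$$I(\nu^*)=\sqrt2\,\gamma. \tag{4.11}$$

(ii) The series for $K^*$ converges uniformly, and its terms are continuous, symmetric and unimodal. Its characteristic function satisfies $1-\varphi(t)=\sqrt{1-\kappa(t)}\sim\sigma|t|/\sqrt2$ as $t\to0$. For a symmetric law, $1-\varphi(t)\sim c|t|$ implies $\mathrm P(|X|>x)\sim2c/(\pi x)$; see Pitman (1968) or Theorem 8.1.10 of Bingham, Goldie and Teugels (1987). As $K^*$ is monotone on $(0,\infty)$, this relation may be differentiated, by the monotone density theorem.

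(iii) Lemma 2, applied to $K^*$, gives $\sqrt2\,\gamma\ge I(\nu)$ for every $\nu$. Let $\nu$ have density $\frac18we^{-w/\sqrt8}$, and put $u=\sqrt8\,t$. Then
$$\chi_\nu=\frac{u^2(3+u^2)}{(1+u^2)^2},\qquad\varphi_\nu=\frac{8(3+u^2)}{(5+u^2)^2},\qquad I(\nu)=\frac{4\sqrt2}{5\sqrt5}.$$

For the upper bound take $K=K[\phi]$. We have $B(K)=(2\pi)^{-1/2}$, and $K\star K=2K-\phi$ gives $R(K)=2\sum_{j\ge2}c_j(2\pi j)^{-1/2}$. Hence
$$C(K)^2=\frac2\pi\sum_{j\ge2}\frac{c_j}{\sqrt j}.$$
The coefficients $c_2,\ldots,c_5$ are $\frac18,\frac1{16},\frac5{128},\frac7{256}$, and their terms add up to less than $0.1563$. Since $d_j\le(\pi j)^{-1/2}$, the remaining terms add up to at most
$$\frac1{\sqrt\pi}\sum_{j\ge6}\frac1{j(2j-1)}=\frac1{\sqrt\pi}\Bigl(2\log2-1-\frac16-\frac1{15}-\frac1{28}-\frac1{45}\Bigr)<0.0537 .$$
Thus $C(K)<\sqrt{0.42/\pi}<0.3657$. ∎

**Corollary.** *With the kernel $K^*$ and $h_n=\sqrt2/(V\sqrt n)$,*
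$$\operatorname{MISE}(p_{n,h_n})\le\gamma V/\sqrt n\qquad\text{for all $n$ and all }p\in\mathcal N_V,$$
*and in particular for all $p\in\mathcal P_V$.*

**Proof.** The first term of (2.1) equals
$$\frac1{2\pi}\int|f(t)|^2\{1-\kappa(ht)\}\,dt=\frac12\int\!\!\int\{p(x+hz)-p(x)\}^2\,dx\,k(z)\,dz .$$
On $\mathcal N_V$ this is at most $\frac14V^2h\mu_1(k)=\frac12V^2hR(K^*)$. The second term is at most $R(K^*)/(nh)$. Now put $h=h_n$. ∎

## 5. Lower bounds for wider classes of estimators

Call an estimator *linear* if it has the form $\hat p_n(x)=n^{-1}\sum_jL(x,X_j)$, where the measurable function $L$ may depend on $n$ and $V$. This covers kernels whose shape changes with $n$, location-dependent bandwidths, histograms and orthogonal series estimators, provided their tuning is non-random.

**Theorem 3.** *For $\mathcal C=\mathcal U_V$ and for $\mathcal C=\mathcal P_V$,*
$$\lim_{n\to\infty}\sqrt n\,\inf_{\hat p_n\ \mathrm{linear}}\ \sup_{p\in\mathcal C}\operatorname{MISE}(\hat p_n)=\gamma V .$$

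**Proof.** Only the lower bound on $\mathcal U_V$ remains. Let $r_n$ be the maximal risk on $\mathcal U_V$ of a linear estimator. We may assume that it is finite. Fix $\ell>2/V$ and $M>0$, and put
$$v=V-2/\ell,\qquad h=\frac{\sqrt2}{v\sqrt n},\qquad t_j=\frac{2\pi j}\ell .$$
Let $W$ have the law $\nu$ obtained from $\nu^*$ by the map $w\mapsto\min(w,M)$. Regard $[0,\ell)$ as a circle, and let $\Delta$ be an arc of length $hW$ with an independent, uniformly distributed starting point. For large $n$,
$$p=\frac1\ell+\frac v2\Bigl(1_\Delta-\frac{hW}\ell\Bigr)\quad\text{on }[0,\ell)$$
is a random density.

If $\Delta$ does not cross the end point of the interval, then $p\in\mathcal U_V$. Crossing has probability at most $hM/\ell$. In that case $p=p_1+p_2-p_0$, where $p_0$ is uniform on $[0,\ell)$ and $p_1,p_2$ are built in the same way from the two pieces of $\Delta$. All three lie in $\mathcal U_V$. The bias is linear in the density, so the integrated squared bias at $p$ is at most $9r_n$. Since $p\le\frac12V\ell p_0$, the integrated variance is at most $\frac12V\ell r_n$. The average risk is therefore at most $\{1+O(h)\}r_n$.

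We now bound the average risk from below. Expectations refer to the joint law of $p$ and the sample, and $f_n$ is the empirical characteristic function. For $j\ne0$,
$$q_j=\mathrm E|f(t_j)|^2=\frac{v^2\chi_\nu(ht_j)}{2t_j^2}\le\frac{v^2h^2M^2}4,\qquad\frac{nq_j}{1+nq_j}=\varphi_\nu(ht_j). \tag{5.1}$$
By rotation invariance, both $f(t_j)$ and $f_n(t_j)$ are orthogonal to $f_n(t_l)$ when $l\ne j$. Moreover,
$$\mathrm Ef_n(t_j)\overline{f(t_j)}=q_j,\qquad\mathrm E|f_n(t_j)|^2=\frac{1+(n-1)q_j}n .$$

Finiteness of the risk at $p_0$ implies that $L$ is square integrable on $[0,\ell)^2$. Each observation is marginally uniform, so $\int_0^\ell e^{it_jx}\hat p_n(x)\,dx$ lies in the closed linear span of the $f_n(t_l)$. Its mean squared distance from $f(t_j)$ is thus at least
$$q_j-\frac{nq_j^2}{1+(n-1)q_j}\ge\frac{(1-q_j)q_j}{1+nq_j}.$$
By Parseval's identity and (5.1), the average risk is at least
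$$\frac{1-o(1)}{n\ell}\sum_{j\ne0}\varphi_\nu(ht_j)=\{1+o(1)\}\frac{I(\nu)}{nh}=\{1+o(1)\}\frac{vI(\nu)}{\sqrt{2n}},$$
since the sum is a Riemann sum with mesh $2\pi h/\ell$. The error terms do not depend on $L$. Let $M\to\infty$ and $\ell\to\infty$, and use (4.11). ∎

On the Nikolskii class the restriction to linear estimators can be dropped.

**Theorem 4.** *With the infimum taken over all estimators,*
$$\lim_{n\to\infty}\sqrt n\,\inf_{\hat p_n}\ \sup_{p\in\mathcal N_V}\operatorname{MISE}(\hat p_n)=\gamma V .$$

**Proof.** The upper bound is the corollary to Theorem 2. For the lower bound we use a nearly Gaussian prior, as in Pinsker's theorem, together with the van Trees inequality (Gill and Levit, 1995). Write
$$\|g\|_*=\sup_{z\ne0}\Bigl[\frac2{|z|}\int\{g(x+z)-g(x)\}^2dx\Bigr]^{1/2}.$$
A square integrable density lies in $\mathcal N_V$ exactly when $\|p\|_*\le V$.

Fix $\epsilon\in(0,1)$ and $v,\ell>0$ with $v+2/\ell<V$. Define $h$ and $t_j$ as in the previous proof, and put $q_j=v^2\chi_{\nu^*}(ht_j)/(2t_j^2)$. Let $\mathcal J$ be the set of $j$ with $\epsilon\le ht_j\le1/\epsilon$ and $q_j>0$. It has $O(1/h)$ elements, and $q_j=O(h^2)$ on it. Put
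$$g(x)=\sqrt{2/\ell}\sum_{j\in\mathcal J}(\theta_j\cos t_jx+\theta_j'\sin t_jx),\qquad p=(1/\ell+g)1_{[0,\ell]} .$$
The coefficients are independent, and $\theta_j,\theta'_j$ are distributed as $\sqrt{q_j/\ell}\,\xi$. Here $\xi$ has a smooth, even, compactly supported density, with variance one and Fisher information at most $1+\epsilon$.

We first show that $p\in\mathcal N_V$ with probability tending to one. Uniformly in $x$,
$$\mathrm Eg(x)^6=O(h^3),\qquad\mathrm Eg'(x)^2=O(1/h).$$
Since $\sup g^4\le\ell^{-1}\int_0^\ell g^4+4\int_0^\ell|g^3g'|$, it follows that $\mathrm E\sup g^4=O(h)$.

Next, for $z=h\zeta$,
$$\frac1{|z|}\int_0^\ell\{g(x+z)-g(x)\}^2dx=\int\frac{2(1-\cos\tau\zeta)}{|\zeta|}\,d\Lambda_n(\tau), \tag{5.2}$$
where $\Lambda_n$ puts mass $(\theta_j^2+\theta_j'^2)/h$ at $ht_j$. By Chebyshev's inequality, $\Lambda_n$ converges weakly in probability to the measure with density $v^2\chi_{\nu^*}(\tau)/(2\pi\tau^2)$ on $[\epsilon,1/\epsilon]$. The integrands in (5.2) vanish at $\tau=0$ and have Lipschitz constant 2. So (5.2) converges uniformly in $\zeta$, and by (2.2) the limit is at most $v^2/2$.

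Cutting $g$ off outside $[0,\ell]$ adds at most $2\sup g^2$ to the left side of (5.2). Also $\|\ell^{-1}1_{[0,\ell]}\|_*=2/\ell$. Hence
$$\|p\|_*\le v+2/\ell+o_P(1),\qquad\sup|g|=o_P(1).$$

Changing one coefficient within its range changes $p$ by $O(h)$ in the supremum norm and by $O(\sqrt h)$ in $\|\cdot\|_*$. For a given coefficient, consider the event that $p\in\mathcal N_V$ and $p\ge(1-\epsilon)/\ell$ on $[0,\ell]$ for all values of that coefficient. This event depends only on the other coefficients. Its probability tends to one, uniformly in the choice of coefficient.

On this event the Fisher information of the sample about the coefficient is at most $n\ell/(1-\epsilon)$. The van Trees inequality says that the Bayes risk is at least the reciprocal of the sum of the mean sample information and the prior information. Conditionally on the other coefficients, any estimator of this one therefore has mean squared error at least
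$$\Bigl\{\frac{n\ell}{1-\epsilon}+\frac{(1+\epsilon)\ell}{q_j}\Bigr\}^{-1}\ge\frac{1-\epsilon}{n\ell}\,\varphi_{\nu^*}(ht_j).$$

The maximal risk is at least the prior expectation of $1\{p\in\mathcal N_V\}\operatorname{MISE}(\hat p_n)$. Bessel's inequality and summation over the coefficients give
$$\liminf_{n\to\infty}\sqrt n\,\inf_{\hat p_n}\sup_{p\in\mathcal N_V}\operatorname{MISE}(\hat p_n)\ge(1-\epsilon)\frac v{\sqrt2}\cdot\frac1{2\pi}\int_{\epsilon\le|t|\le1/\epsilon}\varphi_{\nu^*}(t)\,dt .$$
Let $\epsilon\to0$, $\ell\to\infty$ and $v\to V$, and use (4.11). ∎

## 6. Discussion and applications

*6.1. Sample sizes.* To guarantee a MISE of at most $\epsilon$ on $\mathcal P_V$, a sample of size $(C(K)V/\epsilon)^2$ is sufficient. By Theorem 1 it is also asymptotically necessary as $\epsilon\to0$. The explicit normal mixture $K[\phi]$ needs less than a third of the sample size prescribed by the bound $(2/\pi)V/\sqrt n$, because $(2/\pi)^2>3(0.3657)^2$. It needs less than half of what the sinc estimator really requires, because $0.5226^2>2(0.3657)^2$. In the worst case over this class, then, the comparison made in Section 5.4 of Hjort and Ushakov is reversed.

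*6.2. Fixed densities and worst cases.* For a fixed density with jumps, the distances between jumps become infinite on the scale of the bandwidth. This corresponds to $w=\infty$, where the double exponential kernel is optimal (van Eeden, 1985). For that kernel,
$$R=\tfrac14,\qquad b_w=\tfrac14\{1+(w-1)e^{-w}\}.$$
The limit $w\to\infty$ would suggest the constant $1/\sqrt8=0.3535\ldots$, which Theorem 2 shows to be unattainable uniformly over the class. The actual constant of the double exponential kernel is $\{(1+e^{-2})/8\}^{1/2}=0.3767\ldots$, which exceeds $\gamma$. The hardest densities instead have a narrow peak whose width, in units of the bandwidth, is distributed according to $\nu^*$.

*6.3. Nonlinear estimators.* Theorem 3 concerns linear estimators only. It does not cover data-driven bandwidths, or the sinc estimator after it has been corrected to a density. On classes of spatially inhomogeneous smoothness, nonlinear methods can improve even the rate (Donoho, Johnstone, Kerkyacharian and Picard, 1996). Theorem 4 shows that any improvement on $\gamma V/\sqrt n$ must use more about the density than the bound on its $L^2$ increments that follows from its total variation.
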